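# On the Cost of Approximately Fair Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation is a randomized encoding of the data on which every classifier is fair. Agarwal and Deshpande showed that under exact Demographic Parity (DP), Equal Opportunity (EO) or Predictive Equality (PE), one such encoding supports an optimal fair classifier for every cost-sensitive loss. They left approximate fairness open. We show that their guarantee does not extend to it, and we determine what replaces it. Suppose that a representation with unfairness at most $\delta$ must compete with all classifiers of unfairness at most $\varepsilon\le\delta$. For DP, its worst-case cost is exactly $\varepsilon^2/(16\delta)$ when $\delta\le 1/2$ and $2\delta/\varepsilon$ is an integer. Zero cost can require revealing everyone's group. For EO and PE, we find the exact asymptotics, which contain an extra factor of $\ln(1/\delta)$. For Equalized Odds, there is a sharp threshold at $\delta=\sqrt{\varepsilon/2}$, across which the cost falls from order $\varepsilon$ to order $\varepsilon^{3/2}$. The lower bounds hold for all randomized representations, and explicit constructions match them.

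## 1 Introduction

A regulator who releases data to lenders or employers cannot always audit the classifiers that they build. It can instead encode the data so that no classifier built on the encoding is unfair. Different users weigh false positives and false negatives differently, and the same release must serve them all. Each user may therefore do worse than with a fair classifier trained on the raw data.

Agarwal and Deshpande [1] call this difference the *cost of fair representation*, and prove that it can be made zero for DP, EO and PE. Their representation reports a randomized within-group rank. It does not depend on the relative cost of the two kinds of error, so it is optimal for all users at once.

In practice, fairness is usually required only up to a tolerance, and [1] proposes this setting for future work. The optimal classifiers are still group-wise threshold rules, so one might expect the same conclusion. However, a representation that supports several classifiers also supports their Boolean combinations. For nested, exactly fair classifiers, all such combinations are fair. For approximately fair classifiers, the disparities can add up. We determine how much accuracy must be given up to prevent this.

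**Roadmap of the paper.** Sections 1.1 and 1.2 describe our results and earlier work. Section 2 defines the problem. Section 3 solves it for DP, EO and PE, and Section 4 treats Equalized Odds. Section 5 lists open questions.

### 1.1 Our Results

Let $\Gamma(\varepsilon,\delta)$ be the worst-case cost of the best $\delta$-fair representation, measured against $\varepsilon$-fair classifiers. The results of [1] say that $\Gamma(0,0)=0$. The case $\delta=\varepsilon$ is the direct analogue of their problem, and $\delta>\varepsilon$ gives the representation extra slack.

- **DP (Theorem 1).** We have $\Gamma(\varepsilon,\delta)\le\varepsilon^2/(16\delta)$, with equality when $\varepsilon\le\delta\le1/2$ and $2\delta/\varepsilon$ is an integer. In particular, $\Gamma(\varepsilon,\varepsilon)=\varepsilon/16$. The optimal construction perturbs the within-group rank by $\delta$ times the score. For every $\varepsilon>0$, there is a distribution on which every zero-cost representation determines the protected attribute.
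- **EO and PE (Theorem 2).** We determine $\Gamma$ up to a factor of $1+o(1)$ as $\delta\to0$. It is asymptotic to $\varepsilon/2$ when $\varepsilon\le\delta\ll\varepsilon\ln(1/\delta)$, and to $\varepsilon^2\ln(1/\delta)/(16\delta)$ when $\delta\gg\varepsilon\ln(1/\delta)$.
- **Equalized Odds (Theorem 3).** For fixed $\gamma>0$, the cost is $\Theta(\varepsilon)$ when $\delta\le(1-\gamma)\sqrt{\varepsilon/2}$. It is $\Theta(\varepsilon^2/\delta)$ when $(1+\gamma)\sqrt{\varepsilon/2}\le\delta\le1/2$.

These notions behave alike under exact fairness, but the tolerance separates them. To bring the cost down to a small fraction of $\varepsilon$, they need slack of order $\varepsilon$, $\varepsilon\ln(1/\varepsilon)$ and $\sqrt\varepsilon$, respectively.

### 1.2 Related Work

The closest work is [1], whose notion of cost is related to the cost of mistrust of McNamara et al. [14]. Under exact parity, the optimality of ranks for many decision problems at once also appears in Gaucher et al. [7] and Strack and Yang [16]; see also He et al. [10]. Divol and Gaucher [4] show that optimal fair classifiers need not be nested when the group is hidden. Lechner et al. [12] prove impossibility results when the task or distribution changes. We keep the group visible and fix one distribution with one binary label.

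For a single loss, optimal approximately fair classifiers are characterized by Zeng et al. [20] and Xian et al. [18]. Total variation is the standard measure of a representation's worst-case unfairness [13]. Approximately fair encodings include partial repair [6, 11] and random repair [3], and Generali Lince et al. [8] study relaxed parity in regression. These works do not compare one encoding with the best approximately fair classifier at every cost ratio. We know of no earlier tight bound for that comparison.

In information design, Wang et al. [17] and Xu and Zhao [19] characterize undominated signals under relaxed privacy constraints. Zhang [21] determines the price of serving unknown utilities with one locally private release. There the secret is the state itself, and the price vanishes for a binary state.

Several of our ingredients have precedents. The randomized ranks and threshold arguments follow [1]. Dwork and Ilvento [5] observed that combinations of fair classifiers can be unfair. Our tilted rank is a version of Minty's parametrization of a monotone graph [15]. The lower envelope of the ROC curves comes from Hardt et al. [9]. The square-root order in Lemma 4.3 is a familiar interpolation phenomenon for convex functions, but we need its exact constant.

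## 2 Problem Formulation

### 2.1 Setup

Let $(X,Z,Y)$ have a known distribution $\mathcal P$. The feature $X$ takes finitely many values, the group is $Z\in\{A,D\}$, and the label is $Y\in\{0,1\}$. All four values of $(Z,Y)$ have positive probability. Write
$$p_z=\Pr[Z=z],\qquad \pi_z=\Pr[Z=z,Y=1],\qquad \pi=\pi_A+\pi_D .$$
The *score* is $S=\Pr[Y=1\mid X,Z]$.

A classifier $f$ is a randomized map from $(X,Z)$ to $\{0,1\}$. Its selection rate, true positive rate and false positive rate in group $z$ are $\mathrm{SR}_z(f)$, $\mathrm{TPR}_z(f)$ and $\mathrm{FPR}_z(f)$. For $\alpha\in(0,1)$, its cost-sensitive loss is
$$\mathcal L_\alpha(f)=\alpha\Pr[f=1,Y=0]+(1-\alpha)\Pr[f=0,Y=1]=(1-\alpha)\pi-\mathbb E[f\cdot(S-\alpha)].\tag{1}$$
A classifier $b$ is Bayes optimal for $\alpha$ if it accepts when $S>\alpha$ and rejects when $S<\alpha$. In that case
$$\mathcal L_\alpha(f)-\mathcal L_\alpha(b)=\mathbb E\big[|S-\alpha|\,\mathbf 1\{f\ne b\}\big].\tag{2}$$

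**Definition 2.1 (Approximate Fairness).** A classifier is *$\varepsilon$-fair* if the relevant rates in the two groups differ by at most $\varepsilon$. The relevant rate is SR for DP, TPR for EO, and FPR for PE. For Equalized Odds, both TPR and FPR are relevant.

**Remark 2.2.** *Flipping* all labels and decisions, and replacing $\alpha$ by $1-\alpha$, preserves the loss. It exchanges EO with PE and preserves Equalized Odds.

### 2.2 Approximately Fair Representation Problem

A representation $R$ is a randomized function of $(X,Z)$ with values in any measurable space.

**Definition 2.3 (Approximately Fair Representation).** $R$ is *$\delta$-fair* if every classifier $g(R)$ is $\delta$-fair.

For DP, this means that the laws of $R$ in the two groups are within total variation distance $\delta$. For EO, the laws are also conditioned on $Y=1$, and for PE on $Y=0$. Equalized Odds requires both conditions.

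**Definition 2.4 (Cost of Fair Representation).**
$$\mathrm{CFR}_\varepsilon(R)=\sup_{0<\alpha<1}\Big(\min_g\mathcal L_\alpha(g(R))-\min_{f\ \varepsilon\text{-fair}}\mathcal L_\alpha(f)\Big).$$

**Problem 2.5.** For each fairness notion, determine
$$\Gamma(\varepsilon,\delta)=\sup_{\mathcal P}\ \inf_{R\ \delta\text{-fair}}\mathrm{CFR}_\varepsilon(R).$$

The supremum over $\alpha$ is essential. For a single known $\alpha$, the regulator could simply release the decision of the optimal fair classifier. Two values of $\alpha$ already create a conflict.

**Example 2.6.** Group $A$ has mass $\varepsilon$ at score $1$ and mass $\varepsilon$ at score $0$. Group $D$ has mass $2\varepsilon$ at score $1/2$. The rest of each group is split evenly between scores $0$ and $1$. The Bayes optimal classifiers for $\alpha=1/4$ and $\alpha=3/4$ are both $\varepsilon$-fair for DP. A representation supporting both also supports their difference, whose disparity is $2\varepsilon$.

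## 3 Characterizing the Cost under a Single Parity Constraint

We first set up the tools for our upper and lower bounds.

**Definition 3.1 (Threshold Rule).** A classifier has *thresholds* $(t_A,t_D)$ if, in group $z$, it accepts when $S>t_z$ and rejects when $S<t_z$.

**Lemma 3.2.** *If $h$ has thresholds $(t_A,t_D)$, then every classifier $f$ satisfies*
$$\mathcal L_\alpha(h)-\mathcal L_\alpha(f)\le\sum_zp_z(t_z-\alpha)\big(\mathrm{SR}_z(f)-\mathrm{SR}_z(h)\big).\tag{3}$$
*If both thresholds are positive, then also*
$$\mathcal L_\alpha(h)-\mathcal L_\alpha(f)\le\sum_z\lambda_z\big(\mathrm{TPR}_z(f)-\mathrm{TPR}_z(h)\big),\qquad\lambda_z=\pi_z\Big(1-\frac\alpha{t_z}\Big).\tag{4}$$

*Proof.* By (1), the left side is $\mathbb E[(f-h)(S-\alpha)]$. In group $z$ we have $(f-h)(S-t_z)\le0$. The two bounds follow from the identities
$$S-\alpha=(t_z-\alpha)+(S-t_z)=(1-\alpha/t_z)S+(\alpha/t_z)(S-t_z).\qquad\square$$

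**Definition 3.3 (Rank and Tilted Rank).** Let $Q_z$ be the law of the data given $Z=z$, or given $Z=z$ and $Y=y$. Let $U$ be an independent uniform variable on $[0,1]$. An individual in group $z$ with score $t$ has *rank*
$$Q_z[S>t]+U\,Q_z[S=t].$$
We denote this rank by $r$ in the first case and by $r_y$ in the second. None of these ranks uses the individual's label.

A *tilt of height $\beta$* is a continuous, strictly decreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=\beta$ and $\varphi(1)=0$. The *tilted rank* $W$ is the rank plus $\varphi(S)$.

**Lemma 3.4.** *Under $Q_z$, the tilted rank $W$ is uniform on a subset of $[0,1+\beta]$ of measure $1$. There is a continuous nonincreasing function $t_z(\cdot)$ from $[0,1+\beta]$ onto $[0,1]$ such that $\mathbf 1\{W\le c\}$ has threshold $t_z(c)$ in group $z$, and*
$$Q_z[W\le c]=c-\varphi(t_z(c)).\tag{5}$$
*For the rank $r_1$, we have $t_z(c)>0$ whenever $c<1+\beta$.*

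*Proof.* For $t\in[0,1]$, let
$$I_t=\big[Q_z[S>t]+\varphi(t),\ Q_z[S\ge t]+\varphi(t)\big].$$
These intervals partition $[0,1+\beta]$ in decreasing order of $t$. All but finitely many are single points. Given $S=t$, the variable $W$ is uniform on $I_t$, whose length is $Q_z[S=t]$. This proves the first claim.

Let $t_z(c)$ be the unique $t$ with $c\in I_t$. This function is monotone and onto, hence continuous. The threshold property and (5) follow from the definition of $I_t$. For the rank $r_1$ we have $Q_z[S=0]=0$, so $I_0=\{1+\beta\}$. $\square$

**Definition 3.5 (Ladder).** Fix scores $s_0>\dots>s_N$. Assign $s_i$ to group $A$ if $i$ is even, and to group $D$ if $i$ is odd. For $1\le j\le N$, *rung $j$* places mass $m_j$ at each of $s_{j-1}$ and $s_j$, in the assigned groups. The remaining mass $1-\sum_jm_j$ of each group is *padding*, distributed on $\{s_0,s_N\}$ in the same way in both groups. This defines score laws $Q_A$ and $Q_D$. The feature is the score itself.

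**Lemma 3.6.** *Consider a ladder with all $m_j=\varepsilon$, where $N\varepsilon\le1$. Let $\alpha_j\in(s_j,s_{j-1})$ and $b_j=\mathbf 1\{S>\alpha_j\}$. Define $\operatorname{gap}(h)=|Q_A[h=1]-Q_D[h=1]|$. Then $\operatorname{gap}(b_j)=\varepsilon$. Suppose further that for some $\kappa>0$ and all $h$ and $j$,*
$$\mathcal L_{\alpha_j}(h)-\mathcal L_{\alpha_j}(b_j)\ge\kappa\big(Q_A[h\ne b_j]+Q_D[h\ne b_j]\big).$$
*If every classifier over $R$ has gap at most $\delta$, then for some $j$,*
$$\min_g\mathcal L_{\alpha_j}(g(R))-\mathcal L_{\alpha_j}(b_j)\ge\kappa(\varepsilon-\delta/N).$$

*Proof.* The classifier $b_j$ accepts both ends of rungs $1,\dots,j-1$ and one end of rung $j$. The padding contributes equally to both groups, so the gap is $\varepsilon$.

Let $h_j$ be optimal over $R$ for $\alpha_j$. Put $h=h_1\oplus\dots\oplus h_N$ and $b=b_1\oplus\dots\oplus b_N$. At score $s_i$, the value of $b$ is $N-i$ modulo $2$. Thus $b$ identifies the group on every rung, and $\operatorname{gap}(b)=N\varepsilon$. Since $h$ is a classifier over $R$, a union bound gives
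$$\delta\ge\operatorname{gap}(h)\ge N\varepsilon-\sum_j\big(Q_A[h_j\ne b_j]+Q_D[h_j\ne b_j]\big).$$
Some term of the sum is therefore at least $\varepsilon-\delta/N$. $\square$

### 3.1 Characterizing the Cost of Approximate DP

**Theorem 1.** *Let $0<\varepsilon\le\delta\le1/2$ and $N=\lfloor2\delta/\varepsilon\rfloor$. Then*
$$\Big(1-\frac1{N^2}\Big)\frac{\varepsilon^2}{16\delta}\le\Gamma_{\mathrm{DP}}(\varepsilon,\delta)\le\frac{\varepsilon^2}{16\delta},$$
*with equality on the right if $2\delta/\varepsilon$ is an integer. If $1/2\le\delta\le1$ and $1/\varepsilon\ge2$ is an integer, then $\Gamma_{\mathrm{DP}}(\varepsilon,\delta)=(1-\delta)\varepsilon^2/4$.*

*Proof.* **Lower bound.** Take $p_A=p_D=1/2$. Let the score laws given $Z$ form a ladder with $s_i=1-i/N$ and $m_j=\varepsilon$, with the padding split evenly between $0$ and $1$. Let $\alpha_j$ be the midpoint of rung $j$. Every score is at distance at least $1/(2N)$ from $\alpha_j$. By (2), Lemma 3.6 applies with $\kappa=1/(4N)$. Hence, whenever $N\varepsilon\le1$, every $\delta$-fair $R$ satisfies
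$$\mathrm{CFR}_\varepsilon(R)\ge\frac1{4N}\Big(\varepsilon-\frac\delta N\Big).\tag{6}$$
The right side equals $\frac{\varepsilon^2}{16\delta}\big(1-(\frac{2\delta}{\varepsilon N}-1)^2\big)$. The choices $N=\lfloor2\delta/\varepsilon\rfloor$ and $N=1/\varepsilon$ give the stated lower bounds.

**Upper bound.** Release the tilted rank
$$W=r+\delta(1-S).$$
By Lemma 3.4, its laws in the two groups are uniform on sets of measure $1$ inside an interval of length $1+\delta$. These sets overlap in measure at least $1-\delta$, so $W$ is $\delta$-fair.

Given $\alpha$, use continuity to choose $c$ with $p_At_A(c)+p_Dt_D(c)=\alpha$. Put $h=\mathbf 1\{W\le c\}$ and $d=t_A(c)-t_D(c)$. Then
$$p_A(t_A-\alpha)=p_Ap_Dd=-p_D(t_D-\alpha).$$
By (5), $\mathrm{SR}_A(h)-\mathrm{SR}_D(h)=\delta d$. For every $\varepsilon$-fair $f$, inequality (3) now gives
$$\mathcal L_\alpha(h)-\mathcal L_\alpha(f)\le p_Ap_D(\varepsilon|d|-\delta d^2)\le p_Ap_D\frac{\varepsilon^2}{4\delta}\le\frac{\varepsilon^2}{16\delta}.$$

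For $\delta\ge1/2$, release $(X,Z)$ with probability $2\delta-1$, and otherwise release the tilted rank of height $1/2$. This representation is $\delta$-fair, and its cost is at most $(2-2\delta)\varepsilon^2/8$. $\square$

**Remark 3.7.** Fix any $\varepsilon>0$. Take the ladder above with $N\ge\max(2,1/\varepsilon)$ rungs of mass $1/N$. By (6), zero cost forces total variation distance $1$. Every zero-cost representation of this distribution therefore determines $Z$ almost surely.

**Remark 3.8.** By (6) with $N=1$ and $\delta=0$, exactly fair representations can lose $\varepsilon/4$ against a Bayes optimal classifier that is $\varepsilon$-fair. Mixing in the raw data with probability $\delta$, as in random repair [3], still loses $(1-\delta)\varepsilon/4$. The tilted rank improves on this by a factor of order $\delta/\varepsilon$ for $\delta\le 1/2$.

**Remark 3.9.** The bound $\varepsilon^2/(16\delta)$ holds for any number of groups, with fairness required for every pair. Choose $c$ with $\sum_zp_zt_z=\alpha$, and let $\sigma^2=\sum_zp_z(t_z-\alpha)^2$. By (5) and Cauchy–Schwarz, the right side of (3) is at most $\varepsilon\sigma/2-\delta\sigma^2\le\varepsilon^2/(16\delta)$.

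### 3.2 Characterizing the Cost of Approximate EO and PE

For EO, inequality (4) depends on ratios of scores. A ladder can therefore extend over many scales, which produces a logarithm.

**Theorem 2.** *Let $\Lambda=\ln(1/\delta)$, and let $\Delta>0$ solve $\Delta+\sinh\Delta=\varepsilon\Lambda/\delta$. As $\delta\to0$, uniformly over $0<\varepsilon\le\delta$,*
$$\Gamma_{\mathrm{EO}}(\varepsilon,\delta)=\Gamma_{\mathrm{PE}}(\varepsilon,\delta)=(1+o(1))\,\frac{\delta}{2\Lambda}(\cosh\Delta-1).$$
*This is $(1+o(1))\,\varepsilon/2$ if $\varepsilon\Lambda/\delta\to\infty$, and $(1+o(1))\,\varepsilon^2\Lambda/(16\delta)$ if $\varepsilon\Lambda/\delta\to0$.*

*Proof.* By Remark 2.2, it suffices to treat EO. Let $Q_z$ be the law given $Z=z$ and $Y=1$. For $k>0$, define
$$\Phi(k)=\max_{d\ge0}\ \tanh(d/2)\,(\varepsilon-kd).$$
Differentiation shows that the maximizer solves $d+\sinh d=\varepsilon/k$, and that the maximum is $k(\cosh d-1)$. We must therefore prove that $\Gamma_{\mathrm{EO}}=(\frac12+o(1))\Phi(\delta/\Lambda)$. The function $\Phi$ is decreasing, and concavity of $\tanh$ on $[0,\infty)$ gives
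$$\Phi(k/a)\le a\,\Phi(k)\qquad(a\ge1).\tag{7}$$

**Lower bound.** Let $N=\lfloor(\Lambda-2\ln\Lambda)/\Delta\rfloor$. Since $\Delta+\sinh\Delta\le\Lambda$, we have $\Delta=O(\ln\Lambda)$. Hence $N=(1-o(1))\Lambda/\Delta$. For $\Lambda\ge3$, considering $\Delta\le1$ and $\Delta>1$ separately gives
$$N\varepsilon\le\delta\,\frac{\Delta+\sinh\Delta}{\Delta}\le\delta\Lambda\le1.$$

Let $Q_A,Q_D$ form a ladder with $s_i=e^{-i\Delta}$, $m_j=\varepsilon$, and all padding at score $1$. We realize these laws by setting
$$\Pr[S=t,Z=z]=\frac\pi2\cdot\frac{Q_z[S=t]}t,$$
where $\pi$ is the normalizing constant. Then $\pi_A=\pi_D=\pi/2$, and
$$1/\pi\le1+N\varepsilon e^{N\Delta}\le1+1/\Lambda.$$

Let $\alpha_j$ be the harmonic mean of $s_{j-1}$ and $s_j$. Every score satisfies $|S-\alpha_j|\ge S\tanh(\Delta/2)$. By (2), Lemma 3.6 applies with $\kappa=\frac\pi2\tanh(\Delta/2)$, so
$$\Gamma_{\mathrm{EO}}(\varepsilon,\delta)\ge\frac\pi2\tanh(\Delta/2)\,(\varepsilon-\delta/N).$$
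Here $\pi\to1$ and $\delta/N=(1+o(1))\delta\Delta/\Lambda$. Also $\delta\Delta/\Lambda\le\varepsilon/2$, because $\sinh\Delta\ge\Delta$. The bound is therefore $(\frac12-o(1))\Phi(\delta/\Lambda)$.

**Upper bound.** For $k>0$ and $\tau\in(0,1)$, define the logarithmic tilt
$$\varphi_{k,\tau}(t)=\begin{cases}k\ln(1/t),&t\ge\tau,\\ k\big(\ln(1/\tau)+1-t/\tau\big),&t<\tau.\end{cases}\tag{8}$$
Its height is $\beta=k\ln(e/\tau)$. Let $\varphi=\varphi_{k,\tau}$ and $W=r_1+\varphi(S)$.

We also shift one group, to compensate for $\pi_A\ne\pi_D$. Put
$$H=\tfrac12(1/\pi_A+1/\pi_D)\ge2/\pi,\qquad J=\tfrac12(1/\pi_A-1/\pi_D).$$
For a parameter $B\in(0,\varepsilon]$, choose shifts with $\sigma_A-\sigma_D=BJ/H$ and $\min(\sigma_A,\sigma_D)=0$. Release $W+\sigma_Z$. The overlap argument of Theorem 1 shows that this is $(\beta+B|J|/H)$-fair.

Fix $\alpha$ and an $\varepsilon$-fair $f$. The classifier $h=\mathbf 1\{W+\sigma_Z\le c\}$ has thresholds $t_z=t_z(c-\sigma_z)$, where we set $t_z(\cdot)=1$ on negative arguments. As $c$ increases from $0$ to $1+\beta$, the sum $\lambda_A+\lambda_D$ moves continuously from a positive value to $-\infty$. Choose $c$ so that $\lambda_A=-\lambda_D=:\lambda$.

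In (4), we may replace $\mathrm{TPR}_z(h)$ by $c-\sigma_z-\varphi(t_z)$. If $c\ge\sigma_z$, these are equal by (5). Otherwise the replacement is negative and $\lambda_z>0$, so the bound only increases.

If $\lambda=0$, then $h$ is at least as good as $f$. The construction is symmetric in the groups, so we may assume that $\lambda>0$. Then $t_A>\alpha>t_D$. Put $d=\ln(t_A/t_D)$ and $G=\varphi(t_D)-\varphi(t_A)>0$. The identity $e^d=(1+\lambda/\pi_D)/(1-\lambda/\pi_A)$ rearranges to $1/\lambda=H\coth(d/2)+J$. Thus (4) gives
$$\mathcal L_\alpha(h)-\mathcal L_\alpha(f)\le\frac{\varepsilon-G+BJ/H}{H\coth(d/2)+J}.$$
In particular,
$$\tanh(d/2)(\varepsilon-G)\le B\quad\Longrightarrow\quad\mathcal L_\alpha(h)-\mathcal L_\alpha(f)\le B/H\le\pi B/2.\tag{9}$$
It remains to choose the parameters. Let $\nu=\delta/\sqrt\Lambda$.

*Case 1: $\varepsilon\ge\nu$.* Take $B=\varepsilon$, so that the hypothesis of (9) always holds. Since $|J|<H$, the representation is $\varepsilon$-fair for any fixed $\tau$ and small enough $k$. Its cost is at most $\varepsilon/2$. This suffices, because $\varepsilon\Lambda/\delta\ge\sqrt\Lambda$ implies $\Phi(\delta/\Lambda)=(1-o(1))\varepsilon$.

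*Case 2: $\varepsilon<\nu$.* Take
$$\alpha_0=\frac{\pi\nu}2,\qquad\tau=\frac{\alpha_0}\Lambda,\qquad k=\frac{\delta-5\nu}{\ln(e/\tau)},\qquad B=\min\Big\{\varepsilon,\frac{\Phi(k)}{\tanh(\frac12\ln\Lambda)}\Big\}.$$
In addition, release $(Z,r_1)$ whenever $r_1\ge1-2\nu$. This event has probability $2\nu$ under each $Q_z$, so the extra information adds at most $4\nu$ to the total variation distance. The total is at most $\beta+\varepsilon+4\nu\le\delta$.

Suppose that $\alpha<\alpha_0$, and let $f$ be an optimal $\varepsilon$-fair classifier. Comparing it with the classifier that accepts everyone gives
$$(1-\alpha)\sum_z\pi_z\big(1-\mathrm{TPR}_z(f)\big)\le\alpha.$$
So one group has TPR above $1-\nu$, and both have TPR above $1-2\nu$. The rule $\mathbf 1\{r_1<\mathrm{TPR}_Z(f)\}$ can therefore be computed from the extra information. It has positive thresholds and the same TPRs as $f$, so by (4) its loss is no larger.

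Suppose that $\alpha\ge\alpha_0$. Then $t_A>\Lambda\tau$, so $G\ge k\min(d,\ln\Lambda)$. The hypothesis of (9) follows from the definitions of $\Phi$ and $B$. The cost is thus at most $\pi B/2$.

Finally, $\ln(e/\tau)=L+\ln(1/\pi)\le L/\pi$, where $L=\ln(2e\Lambda^{3/2}/\delta)=(1+o(1))\Lambda$. Hence $k\ge(1-o(1))\pi\delta/\Lambda$. By (7), $\pi B/2\le(\frac12+o(1))\Phi(\delta/\Lambda)$, uniformly over all distributions. $\square$

## 4 Characterizing the Cost under Equalized Odds

With two constraints, additional slack leaves the order of the cost unchanged until it reaches a critical value.

**Theorem 3.** *Fix $\gamma\in(0,1)$, and let $\delta^*=\sqrt{\varepsilon/2}$. For all sufficiently small $\varepsilon$,*
$$\Gamma_{\mathrm{Odds}}(\varepsilon,\delta)=\begin{cases}\Theta(\varepsilon),&0\le\delta\le(1-\gamma)\delta^*,\\ \Theta(\varepsilon^2/\delta),&(1+\gamma)\delta^*\le\delta\le1/2.\end{cases}$$
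*The implied constants depend only on $\gamma$.*

Throughout this section, $o(1)$ refers to $\varepsilon\to0$ with $\gamma$ fixed. It is uniform in $\delta$ and in the distribution.

### 4.1 Proving the Lower Bounds

**Above the threshold.** Use the ladder of Theorem 1 with rung mass $\varepsilon/2$, and let $N$ be the largest even integer at most $4\delta/\varepsilon$. Each group is symmetric under $S\mapsto1-S$, so both base rates are $1/2$. Consequently, a representation that is $\delta$-fair for Equalized Odds is also $\delta$-fair for DP.

Summing over rungs, the signed TPR and FPR gaps of $b_j$ are $\varepsilon s_{j-1}$ and $\varepsilon(1-s_{j-1})$ for odd $j$. They are $-\varepsilon s_j$ and $-\varepsilon(1-s_j)$ for even $j$. Thus every $b_j$ is $\varepsilon$-fair, and Lemma 3.6 gives cost at least
$$\frac1{4N}\Big(\frac\varepsilon2-\frac\delta N\Big)=(1-o(1))\frac{\varepsilon^2}{64\delta}.$$

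**Below the threshold.** Take $p_A=p_D=1/2$. Let the score laws given $Z$ form a ladder with $2n$ rungs, no padding, and scores
$$s_i=2^{-i/n},\qquad s_{2n-i}=1-s_i\qquad(0\le i\le n).$$
Let $d_j=s_{j-1}-s_j$, let $\mu_j$ be the midpoint of rung $j$, and let $M_j=\max(\mu_j,1-\mu_j)$. The scores are chosen so that
$$d_j=\xi M_j\quad\text{for all }j,\qquad\text{where}\quad\xi=2\,\frac{2^{1/n}-1}{2^{1/n}+1}\sim\frac{\ln2}n.$$

Give rung $j$ mass $w/d_j$, except that the first and last rungs receive half of this. The constant $w$ makes the masses sum to $1$. A Riemann sum gives
$$\sum_j\frac1{d_j}=\frac1{\xi^2}\sum_j\frac{d_j}{M_j^2}\sim\frac1{\xi^2}\int_0^1\frac{dt}{\max(t,1-t)^2}=\frac2{\xi^2},$$
so $w\sim\xi^2/2$. Choose the least $n$ with $w\le\varepsilon$. Then $\xi/2=(1+o(1))\delta^*$. By symmetry, both base rates are again $1/2$.

For $1\le j<2n$, let $f_j$ accept exactly rungs $1,\dots,j$, randomizing at score $s_j$. It is Bayes optimal for $\alpha=s_j$, and its two selection rates are equal. Moreover,
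$$\mathbb E[f_jS\mid A]-\mathbb E[f_jS\mid D]=\sum_{i\le j}(-1)^{i-1}m_id_i=\pm w/2.$$
Its TPR and FPR gaps therefore both have magnitude $w$, so $f_j$ is $\varepsilon$-fair.

Now let $R$ be $\delta$-fair with cost $\zeta$. Choose an index $K=K(R)\in\{1,\dots,2n\}$ with $s_K\le\Pr[Y=1\mid R]\le s_{K-1}$. The classifier $\mathbf 1\{K\le j\}$ is optimal over $R$ for $\alpha=s_j$. Its loss thus exceeds the Bayes loss by at most $\zeta$.

Let $E$ be the distance from $S$ to the interval $[s_K,s_{K-1}]$. If $S<s_K$, classifier $j=K$ wrongly accepts and pays $E$ in (2). If $S>s_{K-1}$, classifier $j=K-1$ wrongly rejects and pays $E$. Summing over $j$ gives $\mathbb E[E]\le2n\zeta$.

Let $\chi=1$ in group $A$ and $\chi=-1$ in group $D$, and consider
$$\Psi=\mathbb E\Big[\chi\,(-1)^{K-1}\,\frac{Y-\mu_K}{M_K}\Big].$$
For each $y$, the quantity $(-1)^{K-1}(y-\mu_K)/M_K$ is a function of $R$ with values in $[-1,1]$. Its conditional means given $(A,y)$ and $(D,y)$ differ by at most $2\delta$. Each pair $(z,y)$ has probability $1/4$, so $\Psi\le\delta$.

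Since $R$ is independent of $Y$ given $(X,Z)$, we may replace $Y$ by $S$ in $\Psi$. There are two cases for the integrand.

1. If $E=0$, then $S$ is an endpoint of rung $K$. This determines $\chi$, and the integrand equals $d_K/(2M_K)=\xi/2$.
2. If $E>0$, then $E\ge\min_jd_j\ge\xi/2$. The integrand is at least $-2E-\xi/2\ge\xi/2-4E$.

Hence $\delta\ge\xi/2-8n\zeta$. For $\delta\le(1-\gamma)\delta^*$, this yields
$$\zeta\ge\frac{\xi/2-\delta}{8n}\ge\frac{\gamma-o(1)}{8\ln2}\,\varepsilon.\qquad\square$$

### 4.2 Constructing the Matching Representations

Define the *position* of an individual as $v=r_0+r_1\in[0,2]$, using the same $U$ in both ranks. In group $z$, the *prefix rule* $\mathbf 1\{v\le a\}$ has $\mathrm{FPR}+\mathrm{TPR}=a$. Denote its TPR by $T_z(a)$, so that $r_1=T_z(v)$.

The function $T_z$ is the ROC curve in different coordinates. It is concave and piecewise linear, with slopes in $[0,1]$, $T_z(0)=0$ and $T_z(2)=1$. Call any such function a *curve*. By the Neyman–Pearson lemma, every classifier has $\mathrm{TPR}_z\le T_z(\mathrm{FPR}_z+\mathrm{TPR}_z)$. Since $T_z(a)$ and $a-T_z(a)$ are both nondecreasing, we obtain the following.

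**Observation 4.1.** *If some classifier has $\mathrm{FPR}_z\le q_0$ and $\mathrm{TPR}_z\ge q_1$, with $q_0+q_1\in[0,2]$, then $T_z(q_0+q_1)\ge q_1$.*

We use Blackwell's theorem for two states [2] in the following form. *For any curve $\widetilde T\le T_z$, there is a finite-valued randomized function of the features of group $z$ whose curve is $\widetilde T$.* We call this operation *degrading* the group to $\widetilde T$. Let $T=\min(T_A,T_D)$.

**Proposition 4.2.** *For every $\varepsilon\ge0$, we have $\Gamma_{\mathrm{Odds}}(\varepsilon,0)\le\varepsilon$.*

*Proof.* Degrade both groups to $T$ and release the new position. This representation is exactly fair. Given an $\varepsilon$-fair $f$, let $q_0=\max_z\mathrm{FPR}_z(f)$ and $q_1=\min_z\mathrm{TPR}_z(f)$. By Observation 4.1, the prefix rule at $q_0+q_1$ has TPR at least $q_1$ and FPR at most $q_0$. Each of its error rates exceeds that of $f$ by at most $\varepsilon$, and hence so does its loss. $\square$

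This settles the first case of Theorem 3. For the second, let $\omega\le1/100$ satisfy $\varepsilon/\omega=o(1)$. We will construct a representation with
$$\text{cost }O(\varepsilon^2/\omega)\qquad\text{and}\qquad\text{unfairness at most }(1+o(1))\delta^*+O(\omega),\tag{10}$$
where the implied constants are absolute. Taking $\omega$ to be a small constant multiple of $\gamma\delta$ then proves the theorem.

The construction nearly equalizes TPRs among high scores and FPRs among low scores. The choice of where to switch gives the sharp constant.

**Step 1: Bringing the curves together.** Degrade group $z$ to $\min(T_z,T+\varepsilon)$. Consider an $\varepsilon$-fair classifier on the original data, and put $a_z=\mathrm{FPR}_z+\mathrm{TPR}_z$. Observation 4.1 gives $T(a_z)\ge\mathrm{TPR}_z-\varepsilon$. The degraded curve is therefore still at least $\mathrm{TPR}_z$ at $a_z$. So the prefix rule with cutoffs $(a_A,a_D)$ on the degraded data has no larger loss.

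From now on, all scores, ranks and curves refer to the degraded data. Thus
$$T\le T_z\le T+\varepsilon,$$
and it suffices to compete with prefix rules $f$ satisfying $|a_A-a_D|\le2\varepsilon$. The two TPRs of such a rule differ by at most $3\varepsilon$.

**Step 2: Choosing where to switch.** Let $a^*$ maximize $T(a)-a+\ln(1+a)$ on $[0,2]$. Then $\theta=a^*/(1+a^*)$ is a supergradient of $T$ at $a^*$. Since $T(a^*)\le\min(a^*,1)$, we have
$$1=T(2)\le a^*+\theta(2-a^*)=3\theta,\qquad0=T(0)\le1-\theta a^*.$$
Writing $\rho=(1-\theta)/\theta=1/a^*$, we conclude that
$$\theta\in[\tfrac13,\tfrac23],\qquad a^*\in[\tfrac13,\tfrac53],\qquad\rho a^*\le1.\tag{11}$$
Flipping replaces $(v,a^*,\theta,\rho)$ by $(2-v,\,2-a^*,\,1-\theta,\,1/\rho)$. It preserves (11), because $a^*(2-a^*)\le1$. Below we use only (11) and the supergradient property, so every argument also applies after flipping.

**Step 3: The representation.** Let $\varphi=\varphi_{k,\tau}$ be the tilt (8), with $\tau=\pi/8$ and $k=\omega/\ln(e/\tau)$. Its height is $\omega$. Put $W=r_1+\varphi(S)$. Release the individual's region, together with the following value.

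- *Top region*, $v<a^*-7\omega$: release $W$.
- *Middle region*, $|v-a^*|\le7\omega$: release $(Z,v)$.
- *Bottom region*, $v>a^*+7\omega$: release the analogue of $W$ for the flipped distribution.

Put $c_0=T(a^*-7\omega)$ and $c_1=T(a^*-\omega)$. Then $c_1-c_0\ge6\omega\theta\ge2\omega$. On $[0,a^*-\omega]$, every right slope of $T_z$ is at least
$$\frac{T_z(a^*)-T_z(a^*-\omega)}\omega\ge\theta-\frac\varepsilon\omega\ge\frac14.\tag{12}$$

**Step 4: Bounding the cost.** If both cutoffs of $f$ lie in the middle region, the representation supports $f$ exactly. By flipping, we may otherwise assume that some $a_z<a^*-7\omega$. Then $c'=\min_z\mathrm{TPR}_z(f)$ is at most $c_0+\varepsilon$.

For $c\le c_1$, the representation supports $h=\mathbf 1\{W\le c\}$. Indeed, $(Z,v)$ determines $W$ almost surely in the middle region, and (12) gives $W\ge r_1>c_1$ whenever $v>a^*-\omega$. By (4) and (5),
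$$\mathcal L_\alpha(h)-\mathcal L_\alpha(f)\le\sum_z\lambda_z\big[\mathrm{TPR}_z(f)-c'+\varphi(t_z)-\varphi(\alpha)\big]-\big(c-\varphi(\alpha)-c'\big)\sum_z\lambda_z.\tag{13}$$
Here $0\le\mathrm{TPR}_z(f)-c'\le3\varepsilon$, so the terms of the first sum with $t_z\le\alpha$ are nonpositive. Also, $c_1-\varphi(\alpha)-c'\ge\omega-\varepsilon>0$.

Suppose that $\alpha\ge\tau$. The sum $\sum_z\lambda_z$ is continuous in $c$ and positive at $c=0$. Choose $c\le c_1$ where it vanishes, or take $c=c_1$ if there is no such point. In both cases, the subtracted term in (13) is nonnegative.

For a group with $t_z>\alpha$, put $q=1-\alpha/t_z$. Then $\varphi(\alpha)-\varphi(t_z)=k\ln(t_z/\alpha)\ge kq$. The group's term in (13) is at most $\pi_zq(3\varepsilon-kq)\le9\pi_z\varepsilon^2/(4k)$. The total is at most
$$\frac94\,\pi\ln\Big(\frac{8e}\pi\Big)\frac{\varepsilon^2}\omega=O(\varepsilon^2/\omega).$$

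Suppose that $\alpha<\tau$, and take $c=c_1$. The individuals just after position $a^*-\omega$ are rejected. By Bayes' rule, individuals on a segment of slope $\theta'$ have score at least $\theta'\pi_z/p_z$. Hence (12) gives $t_z\ge\pi_z/(4p_z)$, and $\sum_z\lambda_z\ge\pi-4\alpha\ge\pi/2$. The right side of (13) is then at most $3\varepsilon\pi-(\omega-\varepsilon)\pi/2\le0$.

**Step 5: Bounding the unfairness.** For $u\in[0,c_1]$, let $F_z(u)$ be the FPR of the prefix rule with TPR $u$. This function is convex and piecewise linear. By (12), its right derivative $\rho_z(u)$ lies in $[0,\bar\rho]$, where $\bar\rho=\rho+o(1)\le3$.

**Lemma 4.3.** $\displaystyle\int_0^{c_0}|\rho_A(u)-\rho_D(u)|\,du\le(1+o(1))\sqrt{2\varepsilon}$.

*Proof.* Fix $u\le c_0$ and put $a=u+F_A(u)$. Then $T_D(a)=u+\eta$ for some $|\eta|\le\varepsilon$, and $F_D(u+\eta)=F_A(u)-\eta$. Therefore
$$|F_A(u)-F_D(u)|\le\varepsilon\big(1+\rho_D(u+\varepsilon)\big).\tag{14}$$

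Consider the maximal subintervals of $[0,c_0)$ on which $\rho_A-\rho_D$ is nonzero and has constant sign. Let interval $i$ have length $\ell_i$ and right endpoint $u_i$. Let $h_i$ and $g_i$ be the maximum and the integral of $|\rho_A-\rho_D|$ on it. Using (14) at both endpoints for the second bound, we have
$$g_i\le h_i\ell_i,\qquad g_i\le2\varepsilon\big(1+\rho_D(u_i+\varepsilon)\big).\tag{15}$$

We claim that $\sum_ih_i\le\bar\rho$. To see this, restrict $\rho_A$ and $\rho_D$ to $[0,c_0)$, and extend both by $0$ on the left and by $\bar\rho$ on the right. Both extensions are monotone, so their difference has total variation at most $2\bar\rho$. The difference vanishes at both ends, and interval $i$ accounts for at least $2h_i$ of its variation. This proves the claim.

At most $\varepsilon^{-1/4}$ intervals are longer than $\varepsilon^{1/4}$. By (15), they contribute at most $8\varepsilon^{3/4}=o(\sqrt\varepsilon)$. For the short intervals, we use that $\rho_D$ is monotone and at most $3$:
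$$\sum_{\text{short}}\ell_i\big(1+\rho_D(u_i+\varepsilon)\big)\le c_0+F_D(c_0)+3(\varepsilon^{1/4}+\varepsilon)\le a^*+o(1).$$
Take the geometric mean of the two bounds in (15) and apply Cauchy–Schwarz:
$$\sum_{\text{short}}g_i\le\sqrt{2\varepsilon\,\bar\rho\,(a^*+o(1))}.$$
The lemma now follows from $\rho a^*\le1$. $\square$

For each label $y$, we bound the $L^1$ distance between the two conditional laws of the representation, one region at a time. The middle region has mass at most $14\omega$ under each law, so it contributes $O(\omega)$.

Up to a null set, the top region contains $\{W\le c_0\}$. The rest of the top region has $c_0-\omega\le r_1\le c_0+\varepsilon$, and hence has mass $O(\omega)$ under each law. It remains to compare the densities of $W$ on $[0,c_0]$.

Given $Y=1$, Lemma 3.4 shows that each density equals $1$ outside a set of measure at most $\omega$, on which it is $0$. The contribution is at most $2\omega$.

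Given $Y=0$, the density at $c$ in group $z$ is $0$ on the same exceptional set, and equals $\rho_z(c-\varphi(t_z(c)))$ elsewhere. Set $\rho_z=0$ on negative arguments. The $L^1$ distance from this density to $\rho_z$ is at most
$$3\omega+\int_0^{c_0}\big(\rho_z(c)-\rho_z(c-\omega)\big)\,dc\le6\omega.$$
By Lemma 4.3, the contribution is at most $(1+o(1))\sqrt{2\varepsilon}+O(\omega)$.

In the bottom region, the same bounds hold with the labels exchanged. Each label therefore incurs the square-root term only once. Total variation is half of the $L^1$ distance, so the unfairness is at most $(1+o(1))\sqrt{\varepsilon/2}+O(\omega)$. This establishes (10) and proves Theorem 3. $\square$

## 5 Conclusion and Future Work

The zero-cost guarantee of [1] depends on fairness being exact. With a positive tolerance, a single release must give up accuracy or permit more unfairness than the classifiers that it replaces. We determined this trade-off with sharp constants for DP, EO and PE, and located a sharp threshold for Equalized Odds. Tilted ranks give the matching constructions.

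Several questions remain. We do not know how the cost for Equalized Odds falls within the window $\delta=(1+o(1))\sqrt{\varepsilon/2}$. Theorems 2 and 3 concern two groups, and their constants for more groups are open. Multiplicative tolerances, such as the four-fifths rule, may behave differently. Finally, our constructions assume that the distribution is known, and it would be useful to find the number of samples needed to realize them.

## References

[1] S. Agarwal and A. Deshpande. On the power of randomization in fair classification and representation. *FAccT*, 2022. arXiv:2406.03142.

[2] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 1953.

[3] E. del Barrio, F. Gamboa, P. Gordaliza and J.-M. Loubes. Obtaining fairness using optimal transport theory. arXiv:1806.03195, 2018.

[4] V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.

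[5] C. Dwork and C. Ilvento. Fairness under composition. *ITCS*, 2019.

[6] M. Feldman, S. Friedler, J. Moeller, C. Scheidegger and S. Venkatasubramanian. Certifying and removing disparate impact. *KDD*, 2015.

[7] S. Gaucher, N. Schreuder and E. Chzhen. Fair learning with Wasserstein barycenters for non-decomposable performance measures. *AISTATS*, 2023.

[8] M. Generali Lince, V. Divol, R. Flamary, S. Gaucher and P. Loiseau. Geometry of relaxed fair regression: A unified framework for aware and unaware settings. arXiv:2605.28233, 2026.

[9] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[10] K. He, F. Sandomirskiy and O. Tamuz. Private private information. arXiv:2112.14356.

[11] K. Kwegyir-Aggrey, A. F. Cooper, J. Dai, J. Dickerson, K. Hines and S. Venkatasubramanian. Repairing regressors for fair binary classification at any decision threshold. arXiv:2203.07490, 2022.

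[12] T. Lechner, S. Ben-David, S. Agarwal and N. Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483, 2021.

[13] D. Madras, E. Creager, T. Pitassi and R. Zemel. Learning adversarially fair and transferable representations. *ICML*, 2018.

[14] D. McNamara, C. S. Ong and R. C. Williamson. Costs and benefits of fair representation learning. *AIES*, 2019.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 1962.

[16] P. Strack and K. H. Yang. Privacy-preserving signals. *Econometrica* 92, 2024.

[17] S. Wang, S. Zheng, Z. Lin, G. Fanti and Z. S. Wu. Inferentially-private private information. arXiv:2410.17095, 2024.

[18] R. Xian, L. Yin and H. Zhao. Fair and optimal classification via post-processing. *ICML*, 2023.

[19] Z. Xu and W. Zhao. Privacy-constrained signals. arXiv:2511.21196, 2025.

[20] X. Zeng, E. Dobriban and G. Cheng. Bayes-optimal classifiers under group fairness. arXiv:2202.09724, 2022.

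[21] Z. Zhang. Releasing one private state to decision-makers with unknown utilities. arXiv:2612.08562, 2026.
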